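# How Many Return-on-Spend Targets Are Hard? Tight Bounds for First-Price Bidding with Unknown Uplift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated first-price bidding under a return-on-spend (RoS) constraint when the value of an impression is an unknown causal uplift. With full feedback on competing bids, Hu et al. (2026) obtain regret $\widetilde O(\sqrt T)$ and violation $\widetilde O(T^{3/4})$ of the expected constraint. We determine how far this guarantee can be improved by measuring the set of RoS targets at which an improvement must fail. Fix a regret level $R\gtrsim\sqrt T$ and a violation level $V$. If $R(R+V)^2\lesssim T^2$, every algorithm misses these levels, in some market, on a set of targets of measure $\Omega(T/(R(R+V)))$. Up to logarithmic factors, one algorithm matches this bound and misses no target outside that range. In particular, the violation can be made zero at every target while regret remains $\widetilde O(\sqrt T)$ at almost every target. For $1/2<\alpha<2/3$, the targets with regret exponent at least $\alpha$ have Hausdorff dimension at most $2/\alpha-3$. A market built from a Cantor set shows that no algorithm does better. Operationally, holdout experiments should be sized by how quickly the shadow price of the constraint changes.

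## 1. Introduction

An advertiser who sets a return-on-spend (RoS) target asks an auto-bidder to buy as much value as possible while earning at least $\kappa$ per dollar. When value means uplift, the bidder cannot read its return from the sales it observes. It must also know what would have been sold without the ad. On a segment that it always wins, this may require a *holdout*, in which it deliberately loses auctions that are worth winning.

Hu et al. (2026) formalized this problem for first-price auctions in which both the uplift and the highest competing bid (HoB) are linear in a $d$-dimensional context. When the HoB is revealed after each auction, their Dual-LTE algorithm has regret $\widetilde O(d\sqrt T)$ and violation $\widetilde O(d\sqrt T+\sqrt d\,T^{3/4})$ (their Section 5.2). They prove no lower bound on violation, and their abstract announces a $\sqrt T$ rate for both criteria. This leaves open how much of the $T^{3/4}$ term is needed.

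A worst-case answer would let an adversary choose the market and the target together. In practice the target comes from the advertiser's margins and has no reason to coincide with a singular point of the market. We therefore keep the market adversarial and ask for how many targets a given guarantee must fail.

Two observations drive the answer. First, ordinary bidding supplies all the necessary information except one number, the mean outcome without advertising. Second, an unbiased estimate of that number meets the constraint in expectation even when it is noisy. The noise costs value only through the curvature of the value–spend frontier, and a concave frontier has a bounded amount of curvature to spread over the targets.

**Our Contributions.** We make three contributions, using the model and the performance criteria of Hu et al. (2026).

- **A lower bound on the measure of hard targets.** We construct two-segment markets with prescribed curvature. They force every algorithm to exceed regret $R$ or violation $V$ on a set of targets of measure $\Omega(T/(R(R+V)))$ (Theorem 5.1).

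- **A matching algorithm with zero violation.** One algorithm attains this bound up to logarithms, simultaneously for all $R$ above $\widetilde O(d\sqrt T)$ (Theorem 5.2). With $V=0$, it has no violation and keeps the regret rate of Dual-LTE at almost every target.

- **The exact size of the exceptional set.** In a fixed market, the targets that require a rate of $T^\alpha$ have minimax Hausdorff dimension exactly $2/\alpha-3$ (Theorem 5.3).

The lower bounds hold under both full-information and win/loss feedback. The upper bounds use full-information feedback. Zero violation refers to expected slack, and Proposition 5.1 quantifies the shortfall that remains on an individual campaign.

### 1.1. Related Work

**Bidding with Causal Values:** Wen et al. (2025) study uplift bidding in first-price auctions without constraints and prove an $\Omega(\sqrt{dT})$ regret bound. The closest work is Hu et al. (2026), from which we take the model and the residual-based HoB estimator. Our value estimator cancels the baseline by randomizing between two plausible bids. This idea comes from action-centered and semiparametric bandits (Greenewald et al. 2017, Krishnamurthy et al. 2018). Lin et al. (2026) combine it with a budget, whose consumption is observable.

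**Learning under Long-Term Constraints:** RoS bidding has been analyzed with known values (Feng et al. 2023, Aggarwal et al. 2024, Deng et al. 2025) and with values revealed upon winning (Vijayan et al. 2025). These models need no holdouts. Aggarwal (2026) shows that an unknown constraint offset forces violation of order $\sqrt{T\log T}$ when it is observed with noise in every round. Our offset is observed only at a cost. We use standard primal–dual pacing (e.g., Castiglioni et al. 2022) and constraint tightening (Mahdavi et al. 2012).

**Costly Information and Typical Instances:** The $T^{2/3}$ cost of buying information is familiar from partial monitoring (Bartók et al. 2014). Simchi-Levi and Wang (2023) establish the related tradeoff between regret and treatment-effect precision. In allocation problems with known distributions, Besbes et al. (2022) show that the local shape of an instance produces a continuum of regret exponents. Averaging over the target follows the spirit of smoothed analysis (Spielman and Teng 2004). To our knowledge, the size of the set of hard RoS targets has not been characterized before.

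### 1.2. Roadmap

Section 2 states the model. Section 3 studies the value–spend frontier and constructs the hard markets. Section 4 presents the algorithm, Section 5 gives the main theorems, and Section 6 concludes. Complete proofs are in the Electronic Companion.

## 2. Problem Formulation

*Notation.* We write $|A|$ for Lebesgue measure, $\dim_H$ for Hausdorff dimension, and $\Pi_A$ for projection onto an interval $A$. Constants $C,C_0,C_1$ depend only on the parameters $L$ and $\delta$ below, and $C$ may change between occurrences. The notation $\widetilde O$ also hides logarithms of $T$. We assume $T\ge16$.

A *market* is the law of an i.i.d. sequence $(x_t,v_{t,0},v_{t,1},m_t)$. Here $x_t\in\mathbb R^d$ is the context, $0\le v_{t,0}\le v_{t,1}\le1$ are the outcomes without and with the ad, and $m_t\in[0,1]$ is the HoB. They satisfy

$$
v_t:=\mathbb E[v_{t,1}-v_{t,0}\mid x_t]=\theta_*^\top x_t,\qquad m_t=\phi_*^\top x_t+\xi_t,
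$$

where $x_t,\theta_*,\phi_*$ have Euclidean norm at most one. The noise $\xi_t$ is centered, is independent of $x_t$, and has CDF $G$. A bid $b$ therefore wins with probability $F_t(b)=G(b-\phi_*^\top x_t)$.

In round $t$, the bidder sees $x_t$ and bids $b_t\in[0,1]$. It pays $c_t=b_t\mathbf 1[b_t\ge m_t]$. It then observes $m_t$ and the outcome $Y_t$, which is $v_{t,1}$ after a win and $v_{t,0}$ after a loss.

**Assumption 2.1 (Unconfoundedness).** Given $x_t$, the pair $(v_{t,0},v_{t,1})$ is independent of $m_t$.

**Assumption 2.2 (Regular competition).** The CDF $G$ is $L$-Lipschitz, and $F_t(0)=0$.

*RoS benchmark and violation.* Targets range over $\kappa\in[1,2]$. The slack of a bid is $g_t(b)=(v_t-\kappa b)F_t(b)$. A stationary policy $\pi$ maps contexts to bid distributions. Its value, spend, and slack are

$$
r(\pi)=\mathbb E[v_tF_t(b)],\qquad c(\pi)=\mathbb E[bF_t(b)],\qquad g(\pi)=r(\pi)-\kappa c(\pi).
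$$

With $\mathrm{OPT}=\sup\{r(\pi):g(\pi)\ge0\}$, define

$$
\mathrm{Regret}_T=T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^Tv_tF_t(b_t),\qquad
\mathrm{Viol}_T=\Big[-\mathbb E\sum_{t=1}^Tg_t(b_t)\Big]_+ .
$$

**Assumption 2.3 (Slater margin).** Some stationary policy has $r(\pi)-2c(\pi)\ge\delta$, where $\delta\in(0,1]$.

*Hard targets.* Let $\mathfrak M$ be the class of markets satisfying these assumptions. An algorithm knows $(T,d,L,\delta,\kappa)$ and is Borel measurable in $\kappa$. Its set of hard targets in market $M$ is

$$
\mathcal H_T(M;R,V)=\{\kappa\in[1,2]:\ \mathrm{Regret}_T>R\ \text{ or }\ \mathrm{Viol}_T>V\}.
$$

We write $W=R+V$ throughout. All lower bounds assume $d\ge2$, $L\ge16$, and $\delta\le1/48$.

## 3. The Value–Spend Frontier: Shadow Prices and Hard Markets

Subsection 3.1 shows that the shadow price can be highly sensitive at only a few targets. Subsection 3.2 constructs markets in which this sensitivity is prescribed.

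### 3.1. Sensitivity of the Shadow Price

The frontier $U(z)=\sup\{r(\pi):c(\pi)\le z\}$ is concave and nondecreasing, with values in $[0,1]$. Define its truncated slope by $\sigma(z)=\min\{2,U'_+(z)\}$ for $z>0$ and $\sigma(z)=2$ for $z\le0$.

Let $z_0>0$ be the spend of the Slater policy. For a required slack $s\le\delta/2$, the equation $U(z)-\kappa z=s$ has exactly one root $z_\kappa(s)>z_0$. The associated value and shadow price are

$$
\Psi_\kappa(s)=U(z_\kappa(s)),\qquad \lambda_\kappa(s)=\frac{\sigma(z_\kappa(s))}{\kappa-\sigma(z_\kappa(s))}.
$$

We drop the subscript when $\kappa$ is fixed, and we set $\Lambda=4/\delta$.

**Lemma 3.1 (Frontier geometry).** The following hold whenever all slack arguments are at most $\delta/2$.

(a) For every $\lambda\ge0$, we have $\sup_\pi\{r(\pi)+\lambda(g(\pi)-s)\}\ge\Psi(s)$, with equality at $\lambda=\lambda(s)$. Hence $\mathrm{OPT}\le\Psi(0)$, and $\Psi$ is concave with supergradient $-\lambda(s)$ at $s$.

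(b) The function $\lambda(s)$ is nondecreasing, $\sigma(z(s))/2\le\lambda(s)\le\Lambda$, and

$$
\lambda(s+\epsilon)-\lambda(s-\epsilon)\le\frac8{\delta^2}\big[\sigma(z(s)-2\epsilon/\delta)-\sigma(z(s)+2\epsilon/\delta)\big].
$$

(c) We have $|\kappa-\kappa'|\le(8/\delta)|z_\kappa(s)-z_{\kappa'}(s)|$. For every bounded nonincreasing $\Phi$ and every $y>0$,

$$
\int_1^2\big[\Phi(z_\kappa(s)-y)-\Phi(z_\kappa(s)+y)\big]\,d\kappa\le\frac{16y}{\delta}(\sup\Phi-\inf\Phi).
$$

### 3.2. Markets with Prescribed Curvature

Let $\nu$ be a nonatomic probability measure on $Q=[1/2,9/16]$. Define a convex payment curve on $[0,1]$ by

$$
P(0)=0,\qquad P'(q)=\frac14+\frac q8+\frac{\nu([0,q])}8\in\Big[\frac14,\frac12\Big].
$$

For $u\in(0,1/8]$ and $a\in[2/3,8/9]$, the market $M(\nu,u,a)$ has two equally likely contexts.

- At the *anchor* context $e_1$, we set $v_{t,1}=1$ and $v_{t,0}\sim\mathrm{Bernoulli}(1-a)$.
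- At the *marginal* context $e_2$, we set $v_{t,1}=u$ and $v_{t,0}=0$.

The HoB is independent of everything else and has quantile function $F^{-1}(q)=P(q)/q$. Winning with probability $q$ thus costs $P(q)$ in expectation.

Consider the policy that wins every anchor auction and a fraction $q$ of marginal auctions. With $S(q)=P(1)+P(q)$, it has zero slack exactly when $a$ equals

$$
a(\kappa,q)=\kappa S(q)-uq .
$$

The anchor's uplift determines how much the bidder can afford on the marginal segment, but only lost anchor auctions reveal that uplift. Let $\mathcal I=[3/2,8/5]$.

**Lemma 3.2 (Incompatible markets).** Every $M(\nu,u,a)$ belongs to $\mathfrak M$. On $\mathcal I\times Q$, we have $S\in[0.5,0.55]$, $a(\kappa,q)\in[2/3,8/9]$, and $\partial_qa(\kappa,q)\in[1/4,4/5]$.

Now fix $R\ge1$, $V\ge0$, $u=R/(8W)$, and $\kappa\in\mathcal I$. Let $[q_0,q_1]\subseteq Q$ have length at most $1/(16\sqrt R)$. Suppose it contains two intervals, each of $\nu$-mass at least $w$, that are separated by a gap of length $y$ with

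$$
wy>640\,W/T .
$$

Then no algorithm has regret at most $R$ and violation at most $V$ at target $\kappa$ in both markets $M(\nu,u,a(\kappa,q_i))$, $i=0,1$.

## 4. Holdout-Calibrated Pacing for RoS-Constrained Bidding

Let $\mu=\mathbb E[v_{t,0}]$, and let $\mathbb E_t$ condition on the history before $x_t$ is revealed. Write $\bar r_t=\mathbb E_t[v_tF_t(b_t)]$ and $\bar g_t=\mathbb E_t[g_t(b_t)]$. Assumption 2.1 gives

$$
\mathbb E_t[Y_t]=\mu+\bar r_t,\qquad \mathbb E_t[Y_t-\kappa c_t]=\mu+\bar g_t. \tag{1}
$$

The RoS constraint therefore compares an observable quantity with the single unknown number $\mu$. Subsection 4.1 paces against a given threshold, and Subsection 4.2 uses holdouts to choose the threshold.

### 4.1. Pacing on Observed Outcomes

A *pacer* has a fixed threshold $h\in[-3,3]$ and its own multiplier, initially zero. All pacers share two estimators. With $B_t=I+\sum_{\tau<t}x_\tau x_\tau^\top$, the HoB estimator is

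$$
\hat m_t=\Pi_{[0,1]}\Big(x_t^\top B_t^{-1}\sum_{\tau<t}x_\tau m_\tau\Big),\qquad
\hat F_t(b)=\frac1{t-1}\sum_{\tau<t}\mathbf 1[m_\tau-\hat m_\tau\le b-\hat m_t],
$$

with $\hat F_1=0$. The value estimator uses features $f_\tau$ and signs $\varsigma_\tau$ defined below:

$$
A_t=I+\sum_{\tau<t}f_\tau f_\tau^\top,\qquad \hat\theta_t=A_t^{-1}\sum_{\tau<t}2\varsigma_\tau Y_\tau f_\tau .
$$

A pacer that is assigned round $t$ and has multiplier $\lambda_t$ acts as follows.

1. Set $\rho_t=\kappa\lambda_t/(1+\lambda_t)$ and $v_t^\pm=\Pi_{[0,1]}\big(\hat\theta_t^\top x_t\pm C\sqrt d\log T\,\|x_t\|_{A_t^{-1}}\big)$.
2. Let $b_t^\pm$ be the smallest maximizer of $\hat F_t(b)(v_t^\pm-\rho_tb)$ on the grid $\{0,1/T,\dots,1\}$.
3. Draw a uniform sign $\varsigma_t$, bid $b_t^{\varsigma_t}$, and set $f_t=(\hat F_t(b_t^+)-\hat F_t(b_t^-))x_t$.
4. Update the multiplier to $\Pi_{[0,\Lambda+1]}\big(\lambda_t-T^{-1/2}(Y_t-\kappa c_t-h)\big)$.

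In a holdout round, the bidder bids zero and sets $f_t=0$. Let $\Delta=\lceil C_0d\sqrt T\log^2T\rceil$ for a sufficiently large $C_0$.

**Lemma 4.1 (Pacer guarantee).** Suppose each round is assigned to a pacer or to a holdout before its context is seen. With probability at least $1-T^{-2}$, the following holds for every pacer with $s=h-\mu\le\delta/2$ and every $k$. Summing over that pacer's first $k$ rounds,

$$
\sum\bar r_t\ge k\Psi(s)-\Delta,\qquad \sum\bar g_t\ge ks-\Delta,\qquad \Big|\sum Y_t-k(\mu+\Psi(s))\Big|\le\Delta .
$$

### 4.2. The Algorithm and Its Holdout Updates

Given a violation allowance $V\in[0,T]$, set

$$
\ell=\lceil\log_2T\rceil,\quad s_0=\frac{10\ell\Delta-V}T,\quad K=\Big\lfloor\frac T{12\ell}\Big\rfloor,\quad n_j=2^{j+2}\Delta,\quad \epsilon_j=\sqrt{\frac{2\log T}{n_j}} .
$$

The algorithm runs three pacers at nearby thresholds and measures the second difference of their outcomes. This estimates the loss caused by uncertainty about $\mu$. The holdout is doubled only when that loss exceeds the cost of the holdout.

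> **Algorithm 1 (Holdout-calibrated pacing).**
>
> 1. If $40\ell\Delta>\delta T$, bid zero in every round and stop.
> 2. For stages $j=1,2,\dots$:
>    - Run $n_j$ holdouts, and let $\hat\mu_j$ be their mean outcome.
>    - Start three pacers with thresholds $\hat\mu_j+s_0+\{-4\epsilon_j,0,4\epsilon_j\}$, and set $Z=0$.
>    - In each cycle, give each pacer one round and add $2Y^0-Y^--Y^+$ to $Z$, where $Y^-,Y^0,Y^+$ are their outcomes. End the stage when $Z>n_j$ or after $K$ cycles. Let $k_j$ be the number of cycles played.
>    - If $Z\le n_j$ or $n_j\ge T/32$, set $J=j$ and go to Step 3.
> 3. Run $n_J$ fresh holdouts, and let $\hat\mu$ be their mean outcome.
> 4. Let $T'$ be the number of remaining rounds, and set $\gamma_j=3k_j/T'$. Give these rounds to one new pacer with threshold $\hat\mu+s_0+\sum_{j\le J}\gamma_j(\hat\mu-\hat\mu_j)$.

The correction in Step 4 cancels the errors of the earlier estimates, which are correlated with the stage lengths. Only the error of the fresh, unbiased estimate remains.

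To state the guarantee, define the sensitivity modulus

$$
\omega_\kappa(\epsilon)=\epsilon\,[\lambda_\kappa(s_0+\epsilon)-\lambda_\kappa(s_0-\epsilon)].
$$

Let $N_\kappa$ be the largest $n_j$ satisfying $T\omega_\kappa(5\epsilon_j)\ge n_j$, or $n_1$ if there is none. Let $\lambda^\circ_\kappa=\lambda_\kappa(s_0+V/(2T))$.

**Proposition 4.1 (Target-dependent guarantee).** Suppose $40\ell\Delta\le\delta T$. In every market in $\mathfrak M$ and at every target, Algorithm 1 satisfies

$$
\mathrm{Viol}_T\le V,\qquad \mathrm{Regret}_T\le C_1\ell N_\kappa-\tfrac12\lambda_\kappa^\circ V .
$$

Moreover, $\sum_tg_t(b_t)\ge-V-T^{3/4}$ with probability at least $1-3T^{-2}$.

## 5. Lower Bounds and Matching Guarantees

Subsection 5.1 determines the measure of the hard targets at a given horizon. Subsection 5.2 fixes the market and lets the horizon grow. Subsection 5.3 treats individual campaigns. Full proofs are in Section EC.3.

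### 5.1. The Measure of Hard Targets

**Theorem 5.1 (Lower bound).** Let $R\ge1$ and $V\ge0$ satisfy $R(R+V)^2\le10^{-12}T^2$. For every algorithm there is a market $M\in\mathfrak M$ with

$$
|\mathcal H_T(M;R,V)|\ge\frac1{2400}\min\Big\{1,\ \frac{10^{-6}\,T}{R(R+V)}\Big\}.
$$

This holds even if the algorithm knows everything about the market except the anchor uplift $a$.

*Proof sketch.* Spread $\nu$ uniformly over an interval of length about $T/(RW)$. For each target, Lemma 3.2 makes the algorithm fail on a fifth of that interval. Fubini's theorem then yields one market in which it fails at many targets.

**Theorem 5.2 (Upper bound).** There is a threshold $R_0=\Theta(d\sqrt T\log^3T)$ with the following property. For every $V\in[0,T]$ and $M\in\mathfrak M$, Algorithm 1 has violation at most $V$ at every target. Simultaneously for all $R\ge R_0$,

$$
|\mathcal H_T(M;R,V)|\le\frac{CT\log^4T}{R(R+V)},
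$$

and $\mathcal H_T(M;R,V)$ is empty if $R(R+V)^2>CT^2\log^4T$.

*Proof sketch.* By Proposition 4.1, regret above $R$ requires the slope of the frontier to change substantially within a window of width about $R^{-1/2}$. Lemma 3.1(c) bounds the measure of the targets where this occurs.

For $R\ge R_0$, the two theorems agree up to logarithmic factors, both on the measure of the hard set and on the point where it disappears. In fixed dimension, the pair $(\sqrt T,T^{3/4})$ of Dual-LTE lies at that point. Violation of order $T^{3/4}$ is thus needed only on a set of targets of measure $\widetilde O(T^{-1/4})$.

**Corollary 5.1 (Zero violation).** With $V=0$, Algorithm 1 has zero violation and regret $\widetilde O(d\sqrt T+T^{2/3})$ at every target. If the target is drawn from a density bounded by $\varphi$, its average regret is $\widetilde O(d\sqrt T+\sqrt{\varphi T})$.

### 5.2. Exceptional Targets in a Fixed Market

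The market in Theorem 5.1 depends on the horizon. Now fix a market and an algorithm for each horizon, and define the exponent

$$
e(\kappa)=\limsup_{T\to\infty}\frac{\log\max\{1,\mathrm{Regret}_T,\mathrm{Viol}_T\}}{\log T}.
$$

**Theorem 5.3 (Dimension of the exceptional set).** Let $1/2<\alpha<2/3$.

(a) Fix $M\in\mathfrak M$ and run Algorithm 1 with $V=0$. For almost every $\kappa$, its regret is $O(d\sqrt T\log^3T)$ for all sufficiently large $T$. Moreover,

$$
\dim_H\{\kappa:e(\kappa)\ge\alpha\}\le\frac2\alpha-3 .
$$

(b) For every algorithm there is a market $M\in\mathfrak M$, independent of $T$, in which

$$
\dim_H\{\kappa:e(\kappa)\ge\alpha\}\ge\frac2\alpha-3 .
$$

*Proof sketch.* Regret $T^\alpha$ pays for $T^\alpha$ holdouts, which resolve $\mu$ to accuracy $\epsilon=T^{-\alpha/2}$. This error costs $T^\alpha$ only if the slope changes by $T^{\alpha-1}/\epsilon=\epsilon^{2/\alpha-3}$ across a window of width $\epsilon$. A covering argument gives (a). For (b), take $\nu$ to be a Cantor measure of dimension $2/\alpha-3$.

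### 5.3. Shortfall on a Single Campaign

The criterion $\mathrm{Viol}_T$ lets a surplus on one run offset a deficit on another. By Proposition 4.1, Algorithm 1 with $V=0$ has a deficit of at most $T^{3/4}$ with high probability. At regret near $\sqrt T$, this order cannot be improved on an entire interval of targets.

**Proposition 5.1 (Necessary fluctuations).** Let $\nu$ be uniform on $Q$, and fix any $\kappa\in\mathcal I$ and $R\ge1$. Suppose an algorithm has regret and violation at most $R$ in all the markets $M(\nu,1/16,a)$. Then, in one of them,

$$
\mathbb E\Big[\Big(-\sum_tg_t(b_t)\Big)_+\Big]\ge\frac{T}{1024\sqrt R}-7R .
$$

## 6. Conclusion

Under full-information feedback, the $T^{3/4}$ violation in RoS bidding with unknown uplift can be removed without changing the $\sqrt T$ regret rate at almost every target. The remaining targets cannot be eliminated, and we have determined their measure up to logarithms and their dimension exactly. We do not claim that the dependence of $R_0$ on $d$ is optimal, or that Algorithm 1 is optimal at each individual target.

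For a platform that promises a return in expectation, a high shadow price alone does not justify a large holdout. A large holdout is needed when a small error in the baseline would move that price substantially. An advertiser who needs the target met on each campaign faces a more expensive problem.

---

# Electronic Companion

## EC.1. Auxiliary Results on the Frontier

### EC.1.1. Proof of Lemma 3.1

Let $z=z_\kappa(s)$. Since $\kappa z=U(z)-s$ and $\delta\le U(z)\le1$, we have $\delta/4\le z\le1-s$. Concavity between $z_0$ and $z$ gives

$$
\kappa-U'_+(z)\ge\frac{\delta-s}{1-s}\ge\frac\delta2 .
$$

Thus $\sigma(z)=U'_+(z)$ and $\sigma(z)/2\le\lambda(s)\le\Lambda$. For $s'<s$, the same slope bound gives $0\le z(s')-z(s)\le2(s-s')/\delta$. The map $\sigma\mapsto\sigma/(\kappa-\sigma)$ is increasing and $8/\delta^2$-Lipschitz on $[0,\kappa-\delta/2]$. This proves (b).

For (a), take policies with spend at most $z$ and value tending to $U(z)$. Their slack is at least $s-o(1)$, which proves the inequality. Conversely, every policy satisfies $r-\Psi(s)\le\sigma(z)(c-z)$. At $\lambda=\lambda(s)$ we have $(1+\lambda)\sigma(z)=\lambda\kappa$, so

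$$
r-\Psi(s)+\lambda(g-s)=(1+\lambda)(r-\Psi(s))-\lambda\kappa(c-z)\le0 .
$$

Taking $s=0$ gives $\mathrm{OPT}\le\Psi(0)$. Applying the inequality at $s'$ with multiplier $\lambda(s)$ gives $\Psi(s')\le\Psi(s)-\lambda(s)(s'-s)$.

For (c), let $\kappa'<\kappa$ and $z'=z_{\kappa'}(s)$. Then $z'>z$, and $\kappa z=U(z)-s\le U(z')-s=\kappa'z'$. Hence $(\kappa-\kappa')z\le2(z'-z)$, and the first claim follows from $z\ge\delta/4$.

The integrand in (c) is at most the mass that the measure $-d\Phi$ gives to $[z_\kappa(s)-y,z_\kappa(s)+y]$. By the first claim, any given point lies in this interval for a set of targets of diameter at most $16y/\delta$. Fubini's theorem completes the proof. ∎

### EC.1.2. Proof of Lemma 3.2

*Membership.* The quantile function $F^{-1}(q)=\int_0^1P'(qy)\,dy$ takes values in $[1/4,1/2]$ and increases at rate at least $1/16$. Thus $F$ is $16$-Lipschitz and $F(0)=0$. The vectors $\theta_*=(a,u)$ and $\phi_*=(\mathbb Em_t,\mathbb Em_t)$, padded with zeros if $d>2$, have norm at most one.

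Consider bidding $F^{-1}(1/3)=13/48$ at the anchor and zero elsewhere. At $\kappa=2$ this gives slack $(a-13/24)/6\ge1/48$, so Assumption 2.3 holds.

Direct integration gives $P(1)\in[47/128,48/128]$ and $P(q)\in[18/128,22/128]$ on $Q$. The ranges of $S$, $a$, and $\partial_qa=\kappa P'-u$ follow.

*A Lagrangian inequality.* Suppose an algorithm meets $(R,V)$ in both markets. Write $\mathbb P_i$ and $\mathbb E_i$ for the law of its transcript and the corresponding expectation. Define

$$
a_i=a(\kappa,q_i),\qquad \rho_i=\frac u{P'(q_i)}\in\Big[\frac R{4W},\frac R{2W}\Big],\qquad D_i(q)=P(q)-P(q_i)-P'(q_i)(q-q_i).
$$

A bid that wins with probability $q$ costs at least $P(q)$ in expectation. Since $a_i-\rho_i\max P'\ge5/12$,

$$
\begin{aligned}
a_iq-\rho_iP(q)&\le a_i-\rho_iP(1)-\tfrac5{12}(1-q),\\
uq-\rho_iP(q)&=uq_i-\rho_iP(q_i)-\rho_iD_i(q).
\end{aligned}
$$

Let $N$ be the number of lost anchor auctions, and let $X_i=\sum_{t:x_t=e_2}D_i(F(b_t))\ge0$. The policy with win probabilities $(1,q_i)$ has zero slack, so its value is at most $\mathrm{OPT}$. Sum the last display over rounds and use $r-\rho c=(1-\rho/\kappa)r+(\rho/\kappa)g$. This gives

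$$
\frac5{12}\mathbb E_iN+\rho_i\mathbb E_iX_i\le R-\frac{\rho_i}\kappa\,\mathbb E_i\sum_tg_t(b_t)\le R+\rho_iV. \tag{EC.1}
$$

Consequently, $\mathbb E_iN\le4R$ and $\mathbb E_iX_i\le5W$.

*Indistinguishability.* Observations have different conditional laws only at lost anchor auctions. The chain rule and the bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ give

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le4R\cdot\frac{81}8\cdot\frac{16}{25}(q_1-q_0)^2\le\frac18 .
$$

By Pinsker's inequality, the total variation distance is at most $1/4$. Therefore every statistic $X\in[0,T]$ satisfies

$$
\int X\,d(\mathbb P_0\wedge\mathbb P_1)\ge\mathbb E_0X-T/4. \tag{EC.2}
$$

*Separation.* Let $\bar q$ be the midpoint of the gap. Throughout the gap, $P'-P'(q_0)\ge w/8$ and $P'(q_1)-P'\ge w/8$. Hence $D_0\ge wy/16$ to the right of $\bar q$, and $D_1\ge wy/16$ to its left.

It follows that $X_0+X_1$ is at least $wy/16$ times the number of marginal contexts. That number has mean $T/2$, so (EC.2) gives

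$$
10W\ge\mathbb E_0X_0+\mathbb E_1X_1\ge\frac{wy}{16}\cdot\frac T4 .
$$

This contradicts $wy>640W/T$. ∎

## EC.2. Auxiliary Estimation and Pacing Results

We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemmas 10–11). Let $f_t\in\mathbb R^d$ be predictable with $\|f_t\|_2\le1$, and let $A_t=I+\sum_{\tau<t}f_\tau f_\tau^\top$. Then

$$
\sum_{t\le T}\|f_t\|_{A_t^{-1}}^2\le2d\log(1+T). \tag{EC.3}
$$

If the $\varepsilon_t$ are conditionally $2$-sub-Gaussian martingale differences, then with probability at least $1-p$, for all $t\le T$,

$$
\Big\|\sum_{\tau<t}f_\tau\varepsilon_\tau\Big\|_{A_t^{-1}}^2\le4\big(d\log(1+T)+2\log(1/p)\big). \tag{EC.4}
$$

### EC.2.1. Proof of Lemma 4.1

The proof uses polynomially many concentration bounds. We choose constants so that their total failure probability is at most $T^{-2}$.

*HoB error.* Let $\eta_t=\hat m_t-\phi_*^\top x_t$ and $E_t=\sup_{b\in[0,1]}|\hat F_t(b)-F_t(b)|$. Before projection, the prediction error is $x_t^\top B_t^{-1}(\sum_{\tau<t}x_\tau\xi_\tau-\phi_*)$, and projection cannot increase its absolute value.

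Given all contexts, the $\xi_\tau$ are independent, centered, and bounded. Their squared coefficients sum to at most $\|x_t\|^2_{B_t^{-1}}$. Hoeffding's inequality gives $|\eta_t|\le C\sqrt{\log T}\,\|x_t\|_{B_t^{-1}}$. By (EC.3), $\sum_t\eta_t^2\le Cd\log^2T$.

Given the past and $x_\tau$, the event $m_\tau-\hat m_\tau\le y$ has probability $G(y+\eta_\tau)$. Apply Azuma's inequality on a grid of mesh $1/T$ in $[-1,1]$, and interpolate using monotonicity and the Lipschitz property. For $t\ge2$, this yields

$$
E_t\le L|\eta_t|+\frac L{t-1}\sum_{\tau<t}|\eta_\tau|+C\sqrt{\frac{\log T}t}.
$$

Hardy's inequality states that $\sum_n(n^{-1}\sum_{i\le n}|\eta_i|)^2\le4\sum_n\eta_n^2$. Hence $\sum_tE_t^2\le Cd\log^2T$.

*Value error.* Given the past and $x_t$, the mean of $2\varsigma_tY_t$ is $(F_t(b_t^+)-F_t(b_t^-))v_t$. We may therefore write $2\varsigma_tY_t=f_t^\top\theta_*+\varepsilon_t+\iota_t$, where $\varepsilon_t$ is as in (EC.4) and $|\iota_t|\le2E_t$.

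Since $A_t\succeq\sum_{\tau<t}f_\tau f_\tau^\top$, we have $\|\sum_{\tau<t}f_\tau\iota_\tau\|^2_{A_t^{-1}}\le\sum_{\tau<t}\iota_\tau^2$. The normal equations and (EC.4) then give $\|\hat\theta_t-\theta_*\|_{A_t}\le C\sqrt d\log T$. With this constant in the definition of $v_t^\pm$, we obtain $v_t\in[v_t^-,v_t^+]$.

*Bid selection.* Let $\mathcal L_t(b)=F_t(b)(v_t-\rho_tb)$, and define $\hat{\mathcal L}_t$ in the same way using $\hat F_t$. Let $b^\circ$ be the smallest grid maximizer of $\hat{\mathcal L}_t$. Optimality of $b_t^\pm$ gives

$$
0\le\hat{\mathcal L}_t(b^\circ)-\hat{\mathcal L}_t(b_t^\pm)\le(v_t^\pm-v_t)\big(\hat F_t(b_t^\pm)-\hat F_t(b^\circ)\big).
$$

Thus $\hat F_t(b_t^-)\le\hat F_t(b^\circ)\le\hat F_t(b_t^+)$. When $v_t=v_t^\pm$, this uses $b^\circ=b_t^\pm$. The two losses therefore sum to at most $(v_t^+-v_t^-)(\hat F_t(b_t^+)-\hat F_t(b_t^-))$. Adding the HoB and grid errors,

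$$
\mathrm{gap}_t:=\max_{b\in[0,1]}\mathcal L_t(b)-\frac{\mathcal L_t(b_t^+)+\mathcal L_t(b_t^-)}2\le C\sqrt d\log T\,\|f_t\|_{A_t^{-1}}+4E_t+\frac CT .
$$

The gaps always lie in $[0,3]$. By (EC.3), Cauchy–Schwarz, and Azuma's inequality, the sum of $\mathbb E_t[\mathrm{gap}_t]$ over all pacing rounds is at most $Cd\sqrt T\log^2T$. The terms are nonnegative, so the same bound holds on any subset of these rounds.

*Dual updates.* Fix a pacer and sum over its first $k$ rounds. Lemma 3.1(a) gives

$$
\bar r_t+\lambda_t(\bar g_t-s)\ge\Psi(s)-(1+\lambda_t)\mathbb E_t[\mathrm{gap}_t].
$$

For each $\lambda\in[0,\Lambda+1]$, telescoping $(\lambda_t-\lambda)^2$ gives $\sum(\lambda_t-\lambda)(Y_t-\kappa c_t-h)\le C\sqrt T$. By (1), the last factor has conditional mean $\bar g_t-s$. Apply Azuma's inequality to this factor and to its product with $\lambda_t$. For all such $\lambda$, we obtain

$$
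\sum(\bar r_t-\Psi(s))+\lambda\sum(\bar g_t-s)\ge-\Delta',\qquad \Delta'=Cd\sqrt T\log^2T. \tag{EC.5}
$$

Each pair $(\bar r_t,\bar g_t)$ is the value and slack of a stationary policy. By Lemma 3.1(a), the left side of (EC.5) is therefore nonpositive at $\lambda=\lambda(s)$.

Taking $\lambda=0$ gives the value bound. Comparing $\lambda(s)+1$ with $\lambda(s)$ gives $\sum(\bar g_t-s)\ge-\Delta'$. Nonpositivity at $\lambda(s)$ then gives $\sum(\bar r_t-\Psi(s))\le\Lambda\Delta'$. The bound on $\sum Y_t$ follows from (1) and Azuma's inequality once $C_0$ is large enough. ∎

### EC.2.2. Proof of Proposition 4.1

*Schedule.* We have $n_1\le T/20$, so $n_J\le T/16$ and $J\le\ell$. There are at most $3n_J$ holdouts and at most $T/4$ pacing rounds in Step 2. Hence $T'\ge T/2$ and $\gamma:=\sum_j\gamma_j\le1/2$. Also $K\ge T/(24\ell)$ and $s_0\in[-1,\delta/4]$. For large $C_0$, we have $5\epsilon_1\le\delta/4$. All thresholds therefore lie in $[-3,3]$.

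Let $\zeta_j=\hat\mu_j-\mu$ and $\zeta=\hat\mu-\mu$. Let $\mathcal G$ be the event that Lemma 4.1 holds, that $|\zeta_j|\le\epsilon_j$ for all $j\le J$, and that $|\zeta|\le\epsilon_J$. A zero bid always loses, so Hoeffding's inequality gives $\Pr(\mathcal G^c)\le2T^{-2}$.

*Exact cancellation.* Write the threshold in a pacing round as $\mu+s_0+y_t$. In stage $j$, the three values of $y_t$ average to $\zeta_j$. In Step 4,

$$
y_t=\zeta+\sum_j\gamma_j(\zeta-\zeta_j)=(1-\gamma)\cdot\frac{1+\gamma}{1-\gamma}\zeta+\sum_j\gamma_j\cdot(-\zeta_j). \tag{EC.6}
$$

Let $T_p\ge T/2$ be the total number of pacing rounds. The first expression in (EC.6) gives $\sum_ty_t=T_p\zeta$. Both $T_p$ and $n_J$ are determined before Step 3, so

$$
\mathbb E[T_p\zeta]=0. \tag{EC.7}
$$

On $\mathcal G$, every $|y_t|$ is at most $5\epsilon_1$. Lemma 4.1 then applies to all pacers, of which there are at most $4\ell$.

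*Violation.* On $\mathcal G$,

$$
\sum_t\bar g_t-T_p\zeta\ge T_ps_0-4\ell\Delta\ge\ell\Delta-V .
$$

The left side is always at least $-3T$. Taking expectations and using (EC.7) gives $\mathrm{Viol}_T\le V$.

On $\mathcal G$ we also have $|T_p\zeta|\le T\epsilon_1\le T^{3/4}$. By Azuma's inequality, $\sum_tg_t(b_t)\ge\sum_t\bar g_t-\Delta$ with probability at least $1-T^{-2}$. This proves the last claim of the proposition.

*The second-difference test.* Work on $\mathcal G$, and define

$$
D(y)=\Psi(s_0)-\lambda(s_0)y-\Psi(s_0+y).
$$

By Lemma 3.1(a), $D$ is convex and nonnegative, $D(0)=0$, and $D(\epsilon)+D(-\epsilon)\le\omega_\kappa(\epsilon)$. Put

$$
H_j=D(\zeta_j-4\epsilon_j)+D(\zeta_j+4\epsilon_j),\qquad \Gamma_j=H_j-2D(\zeta_j).
$$

Since $|\zeta_j|\le\epsilon_j$, convexity gives $D(\zeta_j)\le H_j/5$. Thus $3H_j/5\le\Gamma_j\le\omega_\kappa(5\epsilon_j)$, and

$$
D\le2\Gamma_j\quad\text{on }[\zeta_j-4\epsilon_j,\zeta_j+4\epsilon_j]\supseteq[-3\epsilon_j,3\epsilon_j]. \tag{EC.8}
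$$

By Lemma 4.1, the statistic at the end of stage $j$ satisfies $|Z-k_j\Gamma_j|\le4\Delta\le n_j/2$. This has three consequences.

- Since $Z\le n_j+2$, every stage has $k_j\Gamma_j\le2n_j$.
- In the last stage, either $k_J=K$ or $n_J\ge T/32$. As $\Gamma_J\le2$, both cases give $K\Gamma_J\le2n_J$. Hence $T\Gamma_J\le48\ell n_J$.
- If $j<J$, then $Z>n_j$, so $K\Gamma_j\ge n_j/2$ and $T\omega_\kappa(5\epsilon_j)\ge n_j$. Hence $n_J\le2N_\kappa$.

*Regret.* The last expression in (EC.6) is a convex combination, and $(1+\gamma)/(1-\gamma)\le3$. By (EC.8), Step 4 contributes at most $2T\Gamma_J+6\sum_jk_j\Gamma_j$ to $\sum_tD(y_t)$. Step 2 contributes at most $6\sum_jk_j\Gamma_j$. Thus $\sum_tD(y_t)\le C\ell N_\kappa$.

Since $T-T_p\le3n_J$, Lemma 4.1 gives, on $\mathcal G$,

$$
\sum_t\bar r_t+\lambda(s_0)T_p\zeta\ge T_p\Psi(s_0)-\sum_tD(y_t)-4\ell\Delta\ge T\Psi(s_0)-C\ell N_\kappa .
$$

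The left side is always at least $-\Lambda T$. By (EC.7), the expected total value is at least $T\Psi(s_0)-C\ell N_\kappa$.

Finally, let $s_1=s_0+V/T=10\ell\Delta/T$. Apply the supergradient inequality at $s_1$ and at $(s_0+s_1)/2$, and use that $\Psi$ is nonincreasing:

$$
\mathrm{OPT}\le\Psi(0)\le\Psi(s_1)+\Lambda s_1\le\Psi(s_0)-\frac{\lambda^\circ_\kappa V}{2T}+\Lambda s_1 .
$$

Since $\Delta\le N_\kappa$, the regret bound follows for some $C_1\ge1$. ∎

## EC.3. Main Theorem Proofs

### EC.3.1. From Many Markets to Many Targets

**Lemma EC.1.** Fix $\nu$ and $u$, and let $\mathcal Z$ be a Borel set of pairs $(a,\kappa)$. Suppose that $\nu\{q:(a(\kappa,q),\kappa)\in\mathcal Z\}\ge1/5$ for every $\kappa\in\mathcal I$. Then there are $a\in[2/3,8/9]$ and $Q'\subseteq Q$ with $\nu(Q')\ge1/25$ such that $Q'$ is a $3$-Lipschitz image of a subset of $\{\kappa\in\mathcal I:(a,\kappa)\in\mathcal Z\}$.

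*Proof.* Let $\kappa_a(q)=(a+uq)/S(q)$, and set

$$
Q_a=\{q\in Q:\ \kappa_a(q)\in\mathcal I,\ (a,\kappa_a(q))\in\mathcal Z\}.
$$

For fixed $q$, the substitution $a=a(\kappa,q)$ has $da=S(q)\,d\kappa$, where $S\ge1/2$. By Fubini's theorem,

$$
\int_{2/3}^{8/9}\nu(Q_a)\,da\ge\frac12\cdot\frac1{10}\cdot\frac15 .
$$

Some $a$ therefore has $\nu(Q_a)\ge1/25$. Take $Q'=Q_a$. For $q<q'$ in $Q'$ with images $\kappa,\kappa'$, we have $a(\kappa,q)=a(\kappa',q')$. Hence

$$
(\kappa-\kappa')S(q')=a(\kappa,q')-a(\kappa,q)\ge(q'-q)/4 .
$$

Since $S\le0.55$, the inverse of $\kappa_a$ on $Q'$ is $3$-Lipschitz. ∎

### EC.3.2. Proof of Theorem 5.1

Set $u=R/(8W)$, $\epsilon=1/(16\sqrt R)$, and

$$
k=\Big\lfloor\min\Big\{\sqrt R,\ \frac{10^{-6}T}{W\sqrt R}\Big\}\Big\rfloor\ge1 .
$$

Let $\nu$ be uniform on $[1/2,1/2+k\epsilon]\subseteq Q$. Divide this interval into $k$ blocks of length $\epsilon$, and divide each block into five equal parts.

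Fix $\kappa\in\mathcal I$. Take $q_0$ in the first part of a block and $q_1$ in its fifth part. The second and fourth parts have mass $w=1/(5k)$ and are separated by $y=\epsilon/5$. Since $wy\ge2500W/T$, Lemma 3.2 shows that the algorithm misses $(R,V)$ at $q_0$ or at $q_1$.

In every block, the algorithm therefore fails on all of the first part or on all of the fifth. Lemma EC.1, applied to the set of failures, gives a market whose hard set has measure at least $k\epsilon/75$. The theorem follows from $\lfloor x\rfloor\ge x/2$ for $x\ge1$. ∎

### EC.3.3. Proofs of Theorem 5.2 and Corollary 5.1

Set $R_0=\max\{8C_1,40/\delta\}\,\ell\Delta$. If the algorithm stops in Step 1, its violation is zero and its regret is at most $T\le R_0$. Assume that it does not. Proposition 4.1 then gives $\mathrm{Viol}_T\le V$.

Fix $R\ge R_0$, and set

$$
\ell'=2C_1\ell,\qquad \epsilon=5\sqrt{\ell'\log T/R}\le5\epsilon_1 .
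$$

Suppose $\mathrm{Regret}_T>R$ at $\kappa$. Proposition 4.1 gives $N_\kappa>R/(C_1\ell)\ge n_1$ and $\ell'N_\kappa>R+\lambda_\kappa^\circ V$. Thus $N_\kappa=n_j$ for some $j$ with $T\omega_\kappa(5\epsilon_j)\ge n_j$ and $5\epsilon_j\le\epsilon$. Since $\omega_\kappa$ is nondecreasing,

$$
\ell'T\epsilon\,[\lambda(s_0+\epsilon)-\lambda(s_0-\epsilon)]>R+\lambda^\circ_\kappa V. \tag{EC.9}
$$

*Emptiness.* Inequality (EC.9) forces $R<\Lambda\ell'T\epsilon$. It also forces $V<2\ell'T\epsilon$. Otherwise $\lambda(s_0+\epsilon)\le\lambda_\kappa^\circ$, and the left side would be at most $\lambda_\kappa^\circ V/2$. A hard target can therefore exist only if

$$
W\le(6/\delta)\,\ell'T\epsilon. \tag{EC.10}
$$

This implies $RW^2\le CT^2\log^4T$.

*Measure.* Let $y=2\epsilon/\delta$ and $\sigma_\pm=\sigma(z_\kappa(s_0)\mp y)$. By Lemma 3.1(b), $\lambda_\kappa^\circ\ge\lambda(s_0)\ge\sigma_-/2$. Together with $\sigma_-\le2$, this gives $R+W\sigma_-\le3(R+\lambda_\kappa^\circ V)$. Combining (EC.9) with Lemma 3.1(b) yields

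$$
\frac{R+W\sigma_+}{R+W\sigma_-}>1+\chi,\qquad \chi=\frac{\delta^2W}{24\ell'T\epsilon}.
$$

By (EC.10), $\chi\le1$. At every hard target, the nonincreasing function $\Phi=\log(R+W\sigma)$ therefore drops by at least $\chi/2$ across $[z_\kappa(s_0)-y,z_\kappa(s_0)+y]$. Its total drop is at most $\log(1+2W/R)\le C\log T$. Lemma 3.1(c) and Markov's inequality give

$$
|\mathcal H_T(M;R,V)|\le\frac{C\epsilon\log T}\chi\le\frac{CT\log^4T}{RW}.
$$

This proves the theorem.

The first claim of the corollary is the emptiness statement with $V=0$. For the second, integrate the tail bound. For every $R\ge R_0$, the average regret is at most $R+C\varphi T\log^4T/R$. Take $R=R_0+\sqrt{\varphi T}\log^2T$. ∎

### EC.3.4. Proof of Theorem 5.3

*(a)* Fix the market and let $z=z_\kappa(0)$. For large $T$ and $R_0\le R\le T^{2/3}$, the algorithm passes Step 1, and the $\epsilon$ in (EC.9) exceeds $s_0=\widetilde O(T^{-1/2})$. Set $y=4\epsilon/\delta=\Theta(\log T/\sqrt R)$. By (EC.9) and Lemma 3.1(b),

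$$
\mathrm{Regret}_T>R\quad\Longrightarrow\quad\sigma(z-y)-\sigma(z+y)\ge\frac R{CTy\log T}. \tag{EC.11}
$$

At $R=R_0$, the right side divided by $y$ tends to infinity while $y\to0$. If $\sigma$ is differentiable at $z$, it follows that $\mathrm{Regret}_T\le R_0$ for all large $T$. A monotone function is differentiable almost everywhere, and the map $z_\kappa(0)\mapsto\kappa$ is Lipschitz by Lemma 3.1(c). The exceptional targets thus form a null set.

Now suppose $e(\kappa)\ge\alpha$, and fix $\beta>2/\alpha-3$. Choose $\alpha'\in(1/2,\alpha)$ with $2/\alpha'-3<\beta$. The violation is zero, so the regret exceeds $T^{\alpha'}$ infinitely often. At $R=T^{\alpha'}$, the right side of (EC.11) is $y^{2/\alpha'-3+o(1)}$. The measure $-d\sigma$ therefore gives mass at least $y^\beta$ to $[z-y,z+y]$ for arbitrarily small $y$.

By the Vitali covering lemma, all such $z$ are covered by the fivefold enlargements of a disjoint family of these intervals, with radii $y_i$ as small as desired. The total mass of $-d\sigma$ is at most $2$, so $\sum_i(10y_i)^\beta\le2\cdot10^\beta$. The set of such $z$ has dimension at most $\beta$, and so does its Lipschitz image in the targets. Let $\beta\downarrow2/\alpha-3$.

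*(b)* Put $\beta=2/\alpha-3\in(0,1)$ and $\vartheta=2^{-1/\beta}<1/2$. Starting from $Q$, repeatedly replace each interval by its two end subintervals of relative length $\vartheta$. Let $\nu$ give mass $2^{-k}$ to each level-$k$ interval, whose length is $\vartheta^k/16$. Set $u=1/16$ and

$$
R_k=V_k=\vartheta^{-2k},\qquad T_k=\Big\lceil\frac{10^5\,\vartheta^{-(3+\beta)k}}{1-2\vartheta}\Big\rceil .
$$

Then $\log R_k/\log T_k\to2/(3+\beta)=\alpha$.

A level-$k$ interval has length $1/(16\sqrt{R_k})$ and contains four intervals of level $k+2$. The middle two have mass $w=\vartheta^{\beta k}/4$ and are separated by $y=(1-2\vartheta)\vartheta^k/16$. The choice of $T_k$ gives $wy>640(R_k+V_k)/T_k$.

Fix $\kappa\in\mathcal I$. By Lemma 3.2, at horizon $T_k$ the algorithm misses $(R_k,V_k)$ on all of the first subinterval or on all of the fourth. It therefore fails on a set of $q$ of $\nu$-measure at least $1/4$ for every $k$. By the reverse Fatou lemma, it fails for infinitely many $k$ on a set of measure at least $1/4$.

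Apply Lemma EC.1 to the pairs $(a,\kappa)$ at which the algorithm fails infinitely often. This gives one market in which some subset of $\{\kappa:e(\kappa)\ge\alpha\}$ has a Lipschitz image $Q'$ with $\nu(Q')>0$.

A set of diameter below $(1-2\vartheta)\vartheta^k/16$ meets at most one level-$k$ interval. Hence $\nu(A)\le C_\alpha\operatorname{diam}(A)^\beta$ for every Borel set $A$, where $C_\alpha$ depends only on $\alpha$. The mass distribution principle (Falconer 2003, Section 4.1) states that under this condition every set of positive $\nu$-measure has dimension at least $\beta$. Thus $\dim_HQ'\ge\beta$. Lipschitz maps do not increase dimension, so the claim follows. ∎

### EC.3.5. Proof of Proposition 5.1

Use the notation of Section EC.1.2 with $V=R$, $q_0=1/2$, and $q_1=q_0+1/(16\sqrt R)$. Then $a_1-a_0\ge1/(64\sqrt R)$. The proofs of (EC.1) and (EC.2) did not use the separation condition, so both apply. We may assume $T\ge16R$, since otherwise the claimed bound is negative.

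Let $\Sigma_i$ be the sum $\sum_tg_t(b_t)$ computed with anchor uplift $a_i$. As functions of the transcript,

$$
\Sigma_1-\Sigma_0=(a_1-a_0)X,\qquad X=\sum_{t:x_t=e_1}F(b_t).
$$

Since $\mathbb E_0X\ge T/2-4R$, inequality (EC.2) gives

$$
\mathbb E_0|\Sigma_0|+\mathbb E_1|\Sigma_1|\ge\frac{T/4-4R}{64\sqrt R}.
$$

Because $\rho_i\ge1/8$, inequality (EC.1) gives $\mathbb E_i\Sigma_i\le13R$. Use $(-\Sigma)_+=(|\Sigma|-\Sigma)/2$ and average over $i=0,1$ to conclude. ∎
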